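\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\bmu}{\boldsymbol{\mu}}\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bbeta}{\boldsymbol{\beta}}\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bPsi}{\mathbf{\Psi}}\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bSig}{\mathbf{\Sigma}}\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bbf}{\mathbf{f}}
\newcommand{\br}{\mathbf{r}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bi}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}
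\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}\newcommand{\diag}{\operatorname{diag}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Objective Bayesian multivariate meta-analysis: a sharp finite-sample Bernstein--von Mises theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequentist accuracy of the posterior for the overall mean vector is studied in the normal and the $t$ multivariate random effects models, under the Berger and Bernardo reference prior and the Jeffreys prior. For $n$ studies of $p$ features, the expected total variation distance from the posterior of an oracle who knows the covariance structure is at most $Cp\sqrt{\log n/n_e}$, where the effective number of studies $n_e$ depends on the within-study covariance matrices only. The bound holds for arbitrary positive definite within-study covariance matrices and every between-study covariance matrix, singular or not. It also bounds the coverage error of all translation equivariant credible sets. In the normal model its order, including the logarithm, is attained for every $p\ge3$. Moreover, no procedure can match the oracle uniformly in a design with bounded $n_e$, and there are designs with $n_e\ll p^2$ in which every valid confidence interval for a single effect can be much longer than the oracle interval.
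\end{abstract}

\noindent\textbf{Keywords:} multivariate random effects model; noninformative prior; coverage probability; borrowing of strength; increasing dimension.

\section{Introduction}

The random effects model is the standard device for pooling studies in medicine and laboratory results in metrology. When several features are measured in each study, its multivariate version allows the estimate of one feature to borrow strength from the others (see \citealp{JRW}). The price is a between-study covariance matrix with $p(p+1)/2$ unknown entries. Its estimate is often singular, and the gain from the joint analysis can erode as $p$ grows (see \citealp{Boca}).

\citet{BB21} proposed an objective Bayesian solution. They derived the reference prior and the Jeffreys prior for an elliptical extension of the model and proved that both posteriors are proper when $n>p$. The reliability of the resulting credible sets was examined by simulation, there and in \citet{BB23}. Propriety does not say how many studies are needed for the credible sets to have their nominal coverage and to deliver the strength that could be borrowed. This question is the subject of the paper.

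General theory does not answer it. Bernstein--von Mises theorems in increasing dimension (see \citealp{Ghosal,PS,Kat}) rest on a quadratic approximation of the log-likelihood at an interior point. They typically require the sample size to dominate at least the squared number of parameters, which here means $n\gg p^4$. Boundary points are treated in fixed dimension by \citet{BG}. On the frequentist side, the effect of estimated variance components is usually assessed by expansions (see \citealp{KH}), while finite-sample coverage is obtained by inverting tests (see \citealp{FP,Michael,Noma}). The latter results do not concern the posterior.

The paper contributes in three directions. First, we prove a finite-sample Bernstein--von Mises theorem for the overall mean vector which covers both priors and both distributional families implemented by \citet{BB21}. It does not require that the between-study covariance matrix be estimated consistently. Second, we show that the bound has the exact order, so that $p^2\log n$ is the effective number of studies that these posteriors need in the worst case. Third, we derive lower bounds for arbitrary procedures, which show that at most the logarithm can be saved in this requirement.

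The proof has two main steps. The posterior density at a parameter value is compared with its value halfway to the truth, which is related to the convexity argument of \citet{vdG}. Then sign changes of the study errors separate the uncertainty about the weights from the error of the weighted mean. Sign changes were used to construct tests by \citet{FP} and \citet{Noma}; here they serve only as a tool of proof.

Section \ref{sec:model} introduces the model and the effective number of studies. The accuracy of the posterior is established in Section \ref{sec:post}, and its sharpness in Section \ref{sec:sharp}. Section \ref{sec:limits} deals with arbitrary procedures, and Section \ref{sec:sum} concludes. The technical proofs are collected in the appendix (Section \ref{sec:app}).

\section{Model and noninformative priors}\label{sec:model}

Given a scale variable $s$, the columns of $\bX=(\bx_1,\dots,\bx_n)$ are independent with
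\begin{equation}\label{model}
\bx_i\mid s\sim\mathcal N_p\big(\bmu,\,s(\bPsi+\bU_i)\big).
\end{equation}
The vector $\bmu$ and the matrix $\bPsi\ge0$ are unknown. The matrices $\bU_i>0$ are known and are called the design. In the normal model $s=1$. In the $t$ model $s$ is unobserved and $d/s\sim\chi^2_d$. Put $\bW_i=\bW_i(\bPsi)=(\bPsi+\bU_i)^{-1}$ and $\bW=\sum_i\bW_i$. Both noninformative priors are constant in $\bmu$, and they are given by
\begin{align}
\pi_R(\bPsi)&\propto\det\Big(\mathbf G_p^\top\Big[\sum_{i}\bW_i\otimes\bW_i-\frac{\mathrm{vec}(\bW)\mathrm{vec}(\bW)^\top}{pn+d}\Big]\mathbf G_p\Big)^{1/2},\label{prior}\\
\pi_J(\bPsi)&\propto\pi_R(\bPsi)\det(\bW)^{1/2},\nonumber
\end{align}
where $\mathbf G_p$ is the duplication matrix and $d=\infty$ in the normal model. In all four cases the posterior is proper for $n>p$ \citep[Theorem 4]{BB21}. We denote the marginal posterior for $\bmu$ by $\Pi_\bX$.

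An oracle who knows the true values $\bPsi_0$ and $s_0$ has the posterior
\[
O_\bX=\mathcal N_p\Big(\bW(\bPsi_0)^{-1}\sum_i\bW_i(\bPsi_0)\bx_i,\ s_0\bW(\bPsi_0)^{-1}\Big).
\]
It is centered at the best linear unbiased estimator, and its credible intervals have exact coverage.

The \emph{effective number of studies} is defined by
\begin{equation}\label{ne}
n_e=\max\{k:\ k\bW_i(\bPsi)\le\bW(\bPsi)\text{ for all $i$ and all }\bPsi\ge0\}.
\end{equation}
Thus $1/n_e$ is the largest weight that a single study can receive, an analogue of the maximal leverage of \citet{Huber}. It holds that $1\le n_e\le n$, with $n_e=n$ in the homoscedastic case. If $\kappa\ge1$ and for each $i$ there are $k$ indices $j$ with $\bU_j\le\kappa\bU_i$, then $n_e\ge k/\kappa$. In particular, given $k$ studies whose precision is comparable to the best, the others may be arbitrarily imprecise in any direction. We will also use that
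\begin{equation}\label{pad}
n_e\ge k\quad\text{if all }\bU_i\ge\bV\text{ and $M\ge k$ studies have }\bU_i=M\bV/k,
\end{equation}
because then $\bW\ge(\bPsi/M+\bV/k)^{-1}\ge k(\bPsi+\bV)^{-1}$.

The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms, and $\TV$ is the total variation distance. The positive constants $c,C,C_0,\dots$ are absolute in the normal model and depend on $d$ only in the $t$ model. The values of $c$ and $C$ may change from line to line.

\section{Posterior}\label{sec:post}

The main result is stated in Theorem \ref{th1}.

\begin{theorem}\label{th1}
Consider the normal or the $t$ model \eqref{model} with the prior $\pi_R$ or $\pi_J$. For all $n>p\ge1$, all designs, and all true values $\bmu_0$ and $\bPsi_0\ge0$,
\begin{equation}\label{main}
\E\,\TV(\Pi_\bX,O_\bX)\le C\,p\sqrt{\frac{\log n}{n_e}}.
\end{equation}
\end{theorem}

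For the proof we condition on $s_0$ and work with $\theta=(\bPhi,s)$, $\bPhi=s\bPsi$, omitting $s$ in the normal model. It ranges over a convex set $\Theta$ of dimension $q\le2p^2$, and $\bSig_i(\theta)=\bPhi+s\bU_i$ is affine in $\theta$. Let $\varpi$ be the prior density of $\theta$, let $\theta_0$ be the true value, $\bGam_i=\bSig_i(\theta_0)$ and $\bS_0=\sum_i\bGam_i^{-1}$. Define
\begin{align*}
\bxi_i&=\bGam_i^{-1/2}(\bx_i-\bmu_0),&\bnu&=\bS_0^{1/2}(\bmu-\bmu_0),\\
\bE_i&=\bGam_i^{-1/2}\bS_0^{-1/2},&\bP_i&=\bGam_i^{1/2}\bSig_i(\theta)^{-1}\bGam_i^{1/2}.
\end{align*}
Stack the $\bxi_i$ and the $\bE_i$ into $\bxi$ and $\bE$, and let $\bP=\diag(\bP_1,\dots,\bP_n)$. The model becomes $\bxi\sim\mathcal N(\bE\bnu,\bP^{-1})$ with $\bE^\top\bE=\bI$, and the true distribution of $\bxi$ is standard normal. For $k\le n_e$ and every $\theta$, including $\theta_0$ where $\bP=\bI$, definition \eqref{ne} gives
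\begin{equation}\label{lev}
\bE_i^\top\bP_i\bE_i\le k^{-1}\bE^\top\bP\bE .
\end{equation}
Further, put
\[
\ba_i=\bE_i^\top\bxi_i,\qquad\bb_i=\bE_i^\top(\bP_i-\bI)\bxi_i,\qquad\bH=\bE^\top(\bP-\bI)\bE,
\]
$\bz=\sum_i\ba_i$ and $\bb=\sum_i\bb_i$. The oracle posterior for $\bnu$ is $\mathcal N_p(\bz,\bI)$. Complete $\bE$ to an orthogonal matrix $(\bE,\bE_\perp)$, and let $\br=\bE_\perp^\top\bxi$ and $\bR=(\bE_\perp^\top\bP^{-1}\bE_\perp)^{-1}$. Integration over $\bnu$ shows that the posterior density of $\theta$ is proportional to $\varpi(\theta)L(\theta)$, where
\[
L(\theta)=\det(\bR)^{1/2}\exp(-\br^\top\bR\br/2)
\]
is the restricted likelihood (cf.\ \citealp{Harville}). Finally, let $\ell=p^2\log n$ and, for $\bA>0$,
\begin{align*}
&\bY(\bA)=(\bI-\bA)(\bI+\bA)^{-1},\qquad D(\bA)=\|\bY(\bA)\|_F^2,\\
&Q(\bA,\bv)=\bv^\top\bY(\bA)^2(\bI+\bA)\bv .
\end{align*}
Each eigenvalue of $\bA$ contributes less than one to $D(\bA)$, however large or small it is. The following two lemmas are proved in the appendix.

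\begin{lemma}\label{lem1}
If $k\le n_e$ and $D(\bP)\le k/500$, then
\begin{align}
&\|\bH\|_F^2\le9D(\bP)/k,\qquad\textstyle\sum_i|\bb_i|^2\le3Q(\bP,\bxi)/k,\label{Hb}\\
&Q(\bP,\bxi)\le2Q(\bR,\br)+10|\bz|^2+144|\bY(\bP)\bxi|^2.\label{transfer}
\end{align}
\end{lemma}

\begin{lemma}\label{lem2}
There are $C_0,C_1\ge1$ such that, if $C_0\ell\le k\le n_e$, the expected posterior probability of the complement of
\[
\cG=\{\theta\in\Theta:\ D(\bP)+Q(\bP,\bxi)\le C_1\ell\}
\]
is at most $C/n$.
\end{lemma}

The Cauchy--Schwarz inequality bounds $|\bb|$ on $\cG$ only by $C\ell/\sqrt k$, which would lead to the requirement $n_e\gg p^4$. This loss is avoided because, up to a factor close to one, the posterior for $\theta$ does not depend on the signs of the $\bxi_i$.

\begin{proof}[Proof of Theorem \ref{th1}:]
The claim is trivial if $n_e<C_0\ell$, and $C_0$ may be enlarged as needed. Let $C_0\ell\le k\le n_e$ and $\Delta=(\ell/k)^{1/2}$. We bound the left-hand side of \eqref{main} by $C\Delta$.

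For a unit vector $\bv$, the variables $\bv^\top\ba_i$ are independent and normal, with variances that sum to one and are at most $1/k$. Hence $\E\exp\{k\sum_i(\bv^\top\ba_i)^2/4\}\le e^{k/2}$, and $\sum_i(\bv^\top\ba_i)^2>4$ has probability at most $e^{-k/2}$. A union bound over a $1/4$-net of the sphere with $9^p$ points shows that the event
\[
\mathcal A=\big\{\|\textstyle\sum_i\ba_i\ba_i^\top\|\le8\big\}
\]
has probability at least $1-1/n$.

The joint posterior density of $(\bnu,\theta)$ is proportional to
\[
w(\theta)\,\phi(\bnu-\bz)\,e^{T},\qquad T=\bnu^\top\bb-\tfrac12\bnu^\top\bH\bnu,
\]
where $\phi$ is the standard normal density and $w(\theta)=\varpi(\theta)\det(\bP)^{1/2}e^{-\bxi^\top\bP\bxi/2}$. Replace every $\bxi_i$ by $\sigma_i\bxi_i$, with independent random signs $\sigma_i$. This preserves the distribution of the data. Since $\bP$ is block-diagonal, it leaves $w$, $\cG$ and $\mathcal A$ unchanged. We fix $\bxi\in\mathcal A$, write $\bnu=\sum_i\sigma_i\ba_i+\bzeta$, and use $\E_*$ and $\|\cdot\|_{L^j}$ for the expectation and the norms with respect to the signs and an independent $\bzeta\sim\mathcal N_p(\mathbf0,\bI)$.

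Then $T$ is a quadratic form in $(\sigma_1,\dots,\sigma_n,\bzeta)$ with matrix
\[
\bA^\top\bB-\tfrac12\bA^\top\bH\bA,\qquad\bA=(\ba_1,\dots,\ba_n,\bI),\quad\bB=(\bb_1,\dots,\bb_n,\mathbf O).
\]
As $\|\bA\|\le3$, its Frobenius norm is at most $C\Delta$ for $\theta\in\cG$ by \eqref{Hb}. The Hanson--Wright inequality \citep{RV} implies that a quadratic form in independent signs and standard normal variables, whose matrix has Frobenius norm $f$, deviates from its mean by more than $t$ with probability at most $Ce^{-ct/f}$. With $\bar T=T-\E_*T$ and $\Delta$ small we obtain, for all $\theta\in\cG$,
\begin{equation}\label{HW}
\|\bar T\|_{L^2}+\|e^{\bar T}-1\|_{L^4}\le C\Delta,\qquad\|e^{\bar T}-1-\bar T\|_{L^2}\le C\Delta^2 .
\end{equation}

Let $\omega$ be the probability measure on $\cG$ with density proportional to $w(\theta)e^{\E_*T}$. It is well defined, since $\cG$ contains a neighbourhood of $\theta_0$ in $\Theta$, the coefficients of $T$ are bounded on $\cG$, and the posterior is proper. It does not depend on the signs. The posterior density of $\bzeta$ conditionally on $\theta\in\cG$ equals $\phi\rho/\bar\rho$, where
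\begin{equation}\label{rho}
\rho=\int e^{\bar T}\,d\omega(\theta),\qquad\bar\rho=\int\rho\,\phi(\bzeta)\,d\bzeta .
\end{equation}
Its total variation distance from $\phi$ is at most
\[
\tfrac12\int|\rho-1|\phi\,d\bzeta+\tfrac12|\bar\rho-1|\le\int|\rho-1|\phi\,d\bzeta .
\]
By Fubini's theorem and \eqref{HW}, the average of this bound over the signs is at most $\int\E_*|e^{\bar T}-1|\,d\omega\le C\Delta$. The complements of $\mathcal A$ and $\cG$ add at most $C/n\le C\Delta$ by Lemma \ref{lem2}.
\end{proof}

A set $I(\bX)\subset\R^p$ is called equivariant if $I(\bX+\bv\bi^\top)=I(\bX)+\bv$ for all $\bv$. Examples are highest posterior density regions and the sets defined by probability symmetric intervals for a linear combination of the components of $\bmu$.

\begin{corollary}\label{cor1}
Under the conditions of Theorem \ref{th1}, every equivariant set with posterior probability $1-\alpha$ satisfies
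\[
\big|\Pr\{\bmu_0\in I(\bX)\}-(1-\alpha)\big|\le Cp\sqrt{\log n/n_e}.
\]
If $n_e/(p^2\log n)\to\infty$ and $\alpha$ is fixed, then the endpoints of the probability symmetric intervals differ from those of the oracle by $o_P(1)$ oracle standard deviations, simultaneously for all linear combinations.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor1}:]
In the coordinates $\bnu$ the set has the form $\bz+I_0(\br)$, where $\bz$ is standard normal and independent of $\br$. Its coverage given $\br$ is $\Pr\{-\bz\in I_0(\br)\mid\br\}=O_\bX(I(\bX))$, which differs from $1-\alpha$ by at most $\tau=\TV(\Pi_\bX,O_\bX)$. Moreover, each posterior $u$-quantile lies between the oracle quantiles of orders $u-\tau$ and $u+\tau$.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}

Theorem \ref{th2} shows that the order of the bound \eqref{main} is attained.

\begin{theorem}\label{th2}
Consider the normal model with the prior $\pi_R$ or $\pi_J$. For every $p\ge3$ and $\varepsilon\in(0,1]$ there exist a design and a matrix $\bPsi_0$ such that
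\[
p\sqrt{\log n/n_e}\le\varepsilon\qquad\text{and}\qquad\E\,\TV(\Pi_\bX,O_\bX)\ge c\,\varepsilon .
\]
\end{theorem}

The proof, given in the appendix, identifies the origin of the logarithm. A single study of precision $\kappa$ causes both priors to favour the nearly singular matrices $\bPsi$ that happen to fit this study, by a factor of order $\kappa^{cp^2}$. About $p^2\log\kappa$ ordinary studies are needed to offset this preference. The precision $\kappa$ can be a power of $n$ even though the study has little weight in the estimation of $\bmu$.

\section{Limits for arbitrary procedures}\label{sec:limits}

The next result shows that the dependence on $n_e$ and the factor $p^2$ belong to the problem and not to the choice of the prior.

\begin{theorem}\label{th3}
Consider the normal model.
\begin{enumerate}
\item For every design and every data-dependent probability measure $\hat\Pi_\bX$,
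\[
\sup_{\bPsi_0\ge0}\E\,\TV(\hat\Pi_\bX,O_\bX)\ge c/n_e .
\]
\item For $p\ge2$ and $1\le k\le p^2$ there exist a design with $n_e\ge k$ and $n\le p^C$ and a vector $\ba$ with the following property. If an interval covers $\ba^\top\bmu$ with probability at least $1-\alpha$ for all $(\bmu,\bPsi)$, then there is a parameter value at which the oracle variance of $\ba^\top\bmu$ is at most $3/\lfloor p^2/4\rfloor$, while the interval has length at least $k^{-1/2}$ with probability at least $1/2-2\alpha$.
\end{enumerate}
\end{theorem}

By the first part, $n_e\to\infty$ is necessary for matching the oracle along any sequence of designs. By the second part, even for one effect and with an arbitrary method, the interval can be longer than that of the oracle by a factor of order $p/\sqrt k$.

\begin{proof}[Proof of Theorem \ref{th3}:]
1. By \eqref{ne} there are $\bPsi_0$ and $\bv$ such that the numbers $w_j=\bv^\top\bW_j(\bPsi_0)\bv$ sum to one and $\tau=(\sum_jw_j^2)^{1/2}\ge1/(2n_e)$. Let $\bPsi_1=\bPsi_0+\bv\bv^\top/\tau$. The Kullback--Leibler divergence between the two distributions of $\bX$ is at most $\sum_j(w_j/\tau)^2/4=1/4$, so their total variation distance is below $1/2$. On the other hand,
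\[
\bv^\top\bW(\bPsi_1)\bv=\sum_j\frac{w_j}{1+w_j/\tau}\le1-\frac\tau2 .
\]
Hence the two oracle variances of some linear combination have a ratio of at least $1+\tau/2$. Whatever their centers, the two oracle posteriors are at distance at least $c\tau$ for every $\bX$. By the triangle inequality the two risks sum to at least $c\tau/2$.

2. Split the features into $m=\lfloor p/2\rfloor$ covariates and $l=p-m$ outcomes, and put $\bv=(\mathbf0_m^\top,\bi_l^\top)^\top$, $\ba=\bv/l$ and $\bV=\diag(\eta\bI_m,\bI_l+\bi\bi^\top)$. For each $j\le l$ take a group of $m$ special studies whose matrix $\bU_i$ is $\bV$ with $\tau$ added to the variances of all outcomes except the $j$th. Add $M\ge k$ background studies with $\bU_i=M\bV/k$, so that $n_e\ge k$ by \eqref{pad}. The numbers $\tau$ and $M$ are chosen below, while $B^2=100ml\tau$ and $\eta=1/(3mlB^2)$.

For an $l\times m$ matrix $\bbeta$ with rows $\bbeta_j$, let $\bPsi_{\bbeta}$ be the covariance matrix of the random effect $(\by_i,\bbeta\by_i)$, $\by_i\sim\mathcal N_m(\mathbf0,\bI)$. In each special study of group $j$, center the covariates at their background mean and subtract $\bbeta_j$ times the result from outcome $j$. The average of these $ml$ values is unbiased for $\ba^\top\bmu$. If $\|\bbeta\|_F\le B$ and $M\ge3mlB^2$, then its variance, and hence the oracle variance, is at most
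\[
\frac{2+\eta B^2}{ml}+B^2\Big(\frac1M+\frac\eta k\Big)\le\frac3{ml}=\frac3{\lfloor p^2/4\rfloor}.
\]

Now let $\bbeta$ have independent $\mathcal N(0,\tau)$ entries, so that $\Pr(\|\bbeta\|_F>B)\le0.01$. We compare the resulting mixtures under $\bmu=\mathbf0$ and $\bmu=\delta\bv$, $\delta=k^{-1/2}$. Deleting $\bPsi_{\bbeta}$ from the covariance matrices of the background studies costs a divergence of at most $k^2\|\bPsi_{\bbeta}\|_F^2/(4M\eta^2)$. For $M$ a large enough power of $pB$, this changes each mixture by at most $0.02$ in total variation. The background studies are then independent of the special ones. Their two distributions differ by a shift of Mahalanobis length at most one, and so are at distance below $0.39$.

For the special studies, condition on their $\by_i$ and define $\bgamma$ by $\bgamma_j\by_i=1$ for all $i$ in group $j$. The change of $\bmu$ is reproduced by adding $\delta\bgamma$ to $\bbeta$ and $\delta(\bi-\bgamma\by_i)$ to the within-study errors of the outcomes. The last vector vanishes in coordinate $j$, so this shift has squared Mahalanobis length at most
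\[
\tau^{-1}\Big(\|\bgamma\|_F^2+\sum_i|\bi-\bgamma\by_i|^2\Big).
\]
The bracket is at most $p^C$ with probability at least $0.99$, because the length of a column of the inverse of a square standard Gaussian matrix is distributed as $1/|\mathcal N(0,1)|$. For $\tau$ a large power of $p$, the special studies thus contribute at most $0.02$. Altogether the two mixtures are at distance at most $0.45$. Under the first one, with probability at least $0.54-2\alpha$, the interval contains both $0$ and $\delta$ and $\|\bbeta\|_F\le B$. Hence some $\bbeta$ with $\|\bbeta\|_F\le B$ has the stated property.
\end{proof}

\section{Summary}\label{sec:sum}

The objective posteriors of multivariate meta-analysis exist as soon as $n>p$. They agree with the oracle, and so are calibrated and fully efficient, when the effective number of studies dominates $p^2\log n$. This holds uniformly over the design and the between-study covariance matrix. For these posteriors the condition cannot be weakened in the worst case, and for any other procedure it can be weakened by at most the logarithm.

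The constants were not optimized, and the bounds do not certify the coverage in a meta-analysis with a handful of studies. It remains open whether another prior removes the logarithm, and whether Theorem \ref{th1} extends to all elliptical density generators.

\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem1}:]
Write $\bY=\bY(\bP)$, $D=D(\bP)$, $Q=Q(\bP,\bxi)$ and $\tilde\bE=(\bI+\bP)^{1/2}\bE$. Since $\bP-\bI=-\bY(\bI+\bP)$, we have $\bH=-\tilde\bE^\top\bY\tilde\bE$ and $\tilde\bE^\top\tilde\bE=2\bI+\bH$. The matrix $\hat\bE=\tilde\bE(2\bI+\bH)^{-1/2}$ has orthonormal columns. By \eqref{lev} at $\theta$ and at $\theta_0$, its blocks satisfy $\|\hat\bE_i\|^2\le1/k$. As $\bY$ is block-diagonal,
\[
\|\bH(2\bI+\bH)^{-1}\|_F^2=\|\hat\bE^\top\bY\hat\bE\|_F^2\le\sum_i\|\bY_i\hat\bE_i\|_F^2\le D/k\le1/9 .
\]
Therefore $-\bI/2\le\bH\le\bI$, which gives $\|\bH\|_F^2\le9D/k$, $\|\tilde\bE\|^2\le3$ and $\|\tilde\bE_i\|^2\le3/k$. With $\by=\bY(\bI+\bP)^{1/2}\bxi$ we have $|\by|^2=Q$ and $\bb_i=-\tilde\bE_i^\top\by_i$, and \eqref{Hb} follows.

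Let a prime denote evaluation at $\theta'=(\theta+\theta_0)/2$. Then $\bP'=2\bP(\bI+\bP)^{-1}$ and $\bR'=2\bR(\bI+\bR)^{-1}$, so that
\[
Q=\bxi^\top(\bP+\bI-2\bP')\bxi,\qquad Q(\bR,\br)=\br^\top(\bR+\bI-2\bR')\br .
\]
The least squares identity $\br^\top\bR\br=\bxi^\top\bP\bxi-(\bz+\bb)^\top(\bI+\bH)^{-1}(\bz+\bb)$, applied at $\theta$, $\theta_0$ and $\theta'$, yields
\[
Q(\bR,\br)\ge Q-2|\bz+\bb|^2-|\bz|^2\ge Q-5|\bz|^2-4|\bb|^2 .
\]
Let $\mathbf J$ be the spectral projection of $\bP$ for the eigenvalues above $2$. It is block-diagonal and has rank at most $9D$, whence $\|\mathbf J\tilde\bE\|_F^2\le27D/k$. Also $|(\bI-\mathbf J)\by|^2\le3|\bY\bxi|^2$. Splitting $\bb=-\tilde\bE^\top\by$ accordingly gives $|\bb|^2\le54DQ/k+18|\bY\bxi|^2$. Since $216D/k\le1/2$, we get \eqref{transfer}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}:]
The constant $C_0$ is chosen last; it makes $n\ge k$ as large as needed. We keep the notation $\theta'$ and put $\lambda=\|\bP\|\ge\|\bR\|$ and $A=8+2/d$. Since $pn\le n^2$, outside an event of probability $C/n$ we have $|\bxi|^2\le n^3$ and $|\bz|^2\le C\ell$, and in the $t$ model also $d/s_0\le C\log n$ and $s_0\le n^{2/d}$.

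\emph{Step 1: the prior.} We claim that
\begin{equation}\label{double}
\varpi(\theta)\le n^C(2+2\lambda)^{2p^2}\gamma(\theta)\,\varpi(\theta'),
\end{equation}
where $\gamma=1$ in the normal model and $\gamma=e^{-d/(4s)}$ in the $t$ model. For symmetric $\bA$, the Cauchy--Schwarz inequality gives $(\tr\bW\bA)^2\le pn\sum_i\tr(\bW_i\bA\bW_i\bA)$. Hence the rank-one term in \eqref{prior} changes the determinant by a factor between $d/(pn+d)$ and $1$. Apart from this factor, the substitution $\bPhi=s\bPsi$ turns the reference prior into
\[
g(s)\det\Big(\mathbf G_p^\top\sum_i\big(\bSig_i(\theta)^{-1}\otimes\bSig_i(\theta)^{-1}\big)\mathbf G_p\Big)^{1/2},
\]
where $g(s)=s^{-d/2-1}e^{-d/(2s)}$ in the $t$ model and $g=1$ otherwise. The Jeffreys prior has the additional factor $s^{p/2}\det(\sum_i\bSig_i(\theta)^{-1})^{1/2}$. All factors except $g$ are handled by $\bSig_i(\theta)^{-1}\le(1+\lambda)\bSig_i(\theta')^{-1}$ and $s\le2s'$. If $s\ge s_0$, then $g(s)/g(s')\le e^{d/(2s_0)}\gamma\le n^C\gamma$. If $s<s_0$, then $s'\in[s_0/2,s_0]$, so $g(s')\ge n^{-C}$, while $g(s)\le C\gamma$. This proves \eqref{double}.

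\emph{Step 2: covering.} The entries of each of $\bP$, $\bR$ and $\bR/\tr\bR$ have the form $f/f_0$, with polynomials in $\theta$ of degree at most $n^2$ and $f_0>0$ on $\Theta$. Any $m\ge q$ polynomials of degree at most $n^2$ in $q$ variables have at most $(8en^2m/q)^q$ sign patterns (see \citealp{Warren}, and \citealp{GJ} for patterns with zeros). Apply this to all $f-tf_0$, with $t$ in a grid of mesh $n^{-10}$ in $[-n^A,n^A]$. For each of the three matrices, the set where its norm is at most $n^A$ splits into at most $e^{C\ell}$ cells on which it varies by at most $n^{-8}$ in operator norm.

\emph{Step 3: the case $\lambda\le n^A$.} It holds that
\begin{equation}\label{ratio}
\frac{L(\theta)}{L(\theta')}=\det\Big(\frac{\bI+\bR}2\Big)^{1/2}\exp\Big(-\frac12\br^\top(\bR-\bR')\br\Big).
\end{equation}
Let $Z_1=\log\{L(\theta)/L(\theta')\}+\{D(\bR)+Q(\bR,\br)\}/8$, and let $y_j\in(-1,1)$ be the eigenvalues of $\bY(\bR)$. Those of $\bR$ and $\bR'$ are $(1-y_j)/(1+y_j)$ and $1-y_j$. A Gaussian integration gives
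\[
\E e^{Z_1}=\prod_j\frac{e^{y_j^2/8}}{(1+y_j)^{1/2}}\Big(1-\frac{y_j-y_j^2/2}{1+y_j}\Big)^{-1/2}=\prod_j\frac{e^{y_j^2/8}}{(1+y_j^2/2)^{1/2}}\le1 .
\]
Similarly, $Z_2=|\bY(\bP)\bxi|^2/4-D(\bP)/2$ satisfies $\E e^{Z_2}\le1$. When $|\bxi|^2\le n^3$, the variables $Z_1$ and $Z_2$ are $Cn^3$-Lipschitz functions of $\bR\ge0$ and of $\bP\ge0$, respectively. Markov's inequality at one point of each cell shows that, outside an event of probability $C/n$,
\begin{equation}\label{unif}
Z_1\le C\ell\quad\text{and}\quad Z_2\le C\ell\qquad\text{for all $\theta$ with }\lambda\le n^A .
\end{equation}

\emph{Step 4: the case $\lambda>n^A$.} There are $i$ and a unit vector $\bv$ such that $\lambda=(t_0+s_0u_i)/(t+su_i)$, where $t=\bv^\top\bPhi\bv$, $t_0=\bv^\top\bPhi_0\bv$ and $u_j=\bv^\top\bU_j\bv$. If $t_0<s_0u_i$, then $s<2s_0/\lambda$. This is possible only in the $t$ model, and it gives $\gamma\le\exp(-c\lambda n^{-2/d})$.

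Suppose that $t_0\ge s_0u_i$. For $\bPsi=\tau(\bI-\bv\bv^\top)$ and $\tau\to\infty$ we have $\bW_j\to\bv\bv^\top/u_j$, so \eqref{ne} implies $k/\min_ju_j\le\sum_j1/u_j$. Hence at least $k-1$ indices satisfy $u_j\le n\min_{j'}u_{j'}\le nu_i$. For each of them $\|\bP_j\|\ge t_0/(t+su_j)\ge\lambda/(2n)$. By interlacing, $\bR$ has at least $k-1-p\ge k/2$ eigenvalues that are at least $\lambda/(2n)$. The corresponding eigenvalues of $\bR/\tr\bR$ are at least $1/(2n^3)$.

Since $\Pr(\chi_m^2\le2)\le e\,2^{-m/2}$, for a fixed $\theta$ of this kind $\br^\top\bR\br/\tr\bR\ge n^{-3}$, except with probability $e\,2^{-k/4}$. Choose one such $\theta$ in each cell of $\bR/\tr\bR$ that contains one. As $k\ge C_0\ell$, outside an event of probability $C/n$ all such $\theta$ satisfy
\[
\br^\top\bR\br\ge\tr\bR/(2n^3)\ge\lambda/(4n^4).
\]
In both situations, \eqref{double}, \eqref{ratio} and $\bR'\le2\bI$ give
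\[
\frac{\varpi(\theta)L(\theta)}{\varpi(\theta')L(\theta')}\le\exp\big(Cn^2\log\lambda+n^3-c\lambda n^{4-A}\big)\le e^{-n^3}.
\]

\emph{Step 5: conclusion.} Let $\mathcal B$ be the set where $\lambda>n^A$ or $D(\bR)+Q(\bR,\br)>C_2\ell$. For large $C_2$, Steps 1, 3 and 4 give $\varpi(\theta)L(\theta)\le2^{-q}n^{-1}\varpi(\theta')L(\theta')$ on $\mathcal B$. The map $\theta\mapsto\theta'$ sends $\Theta$ into itself and has Jacobian $2^{-q}$. Therefore the posterior probability of $\mathcal B$ is at most $1/n$.

Outside $\mathcal B$, interlacing yields $D(\bP)\le D(\bR)+2p\le C\ell\le k/500$. Then $|\bY(\bP)\bxi|^2\le C\ell$ by \eqref{unif}, and $Q(\bP,\bxi)\le C\ell$ by \eqref{transfer}. Thus $\Theta\setminus\mathcal B\subset\cG$ for large $C_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}:]
\emph{Step 1: the design.} Let $m=\lfloor p/3\rfloor$. Split the features into blocks $a,o,c$ of sizes $p-2m,m,m$, and write $b=(o,c)$. Let $\bK$ be the $p\times p$ matrix that copies block $o$ into the first $m$ coordinates of block $a$ and is zero otherwise. Put $\delta=c_0\varepsilon/\sqrt m$, with a small absolute constant $c_0$ chosen below. We may assume that $\varepsilon$ is smaller than a constant depending on $c_0$. Take $\bmu_0=\mathbf0$ and
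\[
\bPsi_0=\diag(\bI,\delta^2\bI,\bI)+\delta(\bK+\bK^\top)\ge0 .
\]
For an integer $\kappa$, the design consists of one precise study $\bx_0$ with $\bU_0=\diag(\bI,\bI/\kappa,\bI/\kappa)$, of $k=\lceil4p^2\varepsilon^{-2}\log\kappa\rceil$ ordinary studies with $\bU_i=\bI$, and of $M=\kappa^3$ background studies with $\bU_i=M\bU_0/k$.

We let $\kappa\to\infty$ with $p$ and $\varepsilon$ fixed. The terms $o(1)$ and $O(1)$ are understood in probability and may depend on $p$ and $\varepsilon$. Eventually $n_e\ge k$ by \eqref{pad}, and $\Delta=(\ell/k)^{1/2}\le\varepsilon$. We use the objects from the proof of Theorem \ref{th1}, on the event
\[
\mathcal A\cap\{|\bx_{0,o}|\le2\delta|\bx_{0,c}|\},
\]
which is invariant under sign changes and has probability at least $1/2-o(1)$.

The contribution of the ordinary studies to $D(\bP)$ shows that $\cG\subset\mathcal K=\{\bPsi\ge0:\|\bPsi-\bPsi_0\|_F\le1/2\}$. The following statements hold uniformly on $\mathcal K$. In a background study $\bP_i-\bI=O(\kappa k/M)$, so these studies contribute $o(1)$ in total to the log-likelihood ratio, to the Fisher information for $\bPsi$, and to $D+Q$. The total Fisher information for $\bPsi$ lies between $1$ and $k+2$ times that of the precise study. Also, $\bW$ is comparable to $k\bU_0^{-1}$. Both priors are therefore proportional to $\kappa^{o(1)}\det(\bPsi+\bU_0)^{-(p+1)/2}$, and $\det(\bPsi+\bU_0)$ is comparable to $\det\bSig$, where $\bSig=\bPsi_{bb}+\bI/\kappa$. As $\E_*T=O(1)$ on $\cG$, the density of $\omega$ on $\cG$ is proportional to
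\begin{equation}\label{om}
\kappa^{o(1)}\det(\bSig)^{-(p+2)/2}\exp\big\{-\tfrac12\bx_0^\top(\bPsi+\bU_0)^{-1}\bx_0-k\,\mathrm{KL}(\bPsi)\big\}.
\end{equation}
Here $\mathrm{KL}$ is the Kullback--Leibler divergence for one ordinary study, and we used the uniform law of large numbers and $k=O(\log\kappa)$. On $\mathcal K$ it lies between $c\|\bPsi-\bPsi_0\|_F^2$ and $C\|\bPsi-\bPsi_0\|_F^2$.

\emph{Step 2: a lower bound for the total mass.} Parametrize $\bPsi$ by the covariance matrix $\bPsi_*$ of the blocks $(a,c)$, the coefficients $(\bbeta_a,\bbeta_c)$ of the regression of block $o$ on them, and the residual covariance matrix $\bPsi_e$. The Jacobian is $\det(\bPsi_*)^m$. Consider the set where
\begin{align*}
&\|\bPsi_*-\bI\|_F\le\delta,\qquad\bPsi_e\le\bI/\kappa,\qquad\|\bbeta_a\|_F\le\kappa^{-1/2},\\
&\|\bbeta_c\|_F\le3\delta,\qquad|\bx_{0,o}-\bbeta_c\bx_{0,c}|\le\kappa^{-1/2}.
\end{align*}
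Its volume is $\kappa^{-m(m+1)/2-m(p-2m)/2-m/2+o(1)}$. On it $\det\bSig=O(\kappa^{-m})$ and $\|\bPsi-\bPsi_0\|_F\le C\delta\sqrt m$. Moreover, $\bx_0^\top(\bPsi+\bU_0)^{-1}\bx_0=O(1)$, since $\bx_0$ satisfies the regression up to an error $O(\kappa^{-1/2})$. Hence $D+Q\le Ck\delta^2m+O(1)\le\ell$ for small $c_0$, so the set lies in $\cG$ with probability tending to one. Consequently, the integral of \eqref{om} over $\cG$ is at least
\begin{equation}\label{low}
\kappa^{m^2/2+o(1)}e^{-Ck\delta^2m}\ge\kappa^{m^2/2-Cc_0^2m^2+o(1)}.
\end{equation}

\emph{Step 3: upper bounds.} Omit the factor $e^{-k\mathrm{KL}}$ in \eqref{om}. The remaining exponential is at most $\exp(-\bx_{0,b}^\top\bSig^{-1}\bx_{0,b}/2)$, whose expectation is $O(\det(\bSig)^{1/2})$ because $\bx_{0,b}$ has a bounded density. Given $\bPsi_{bb}$, the values of $(\bPsi_{aa},\bPsi_{ab})$ allowed in $\mathcal K$ have volume $O(\det(\bSig)^{(p-2m)/2})$. By Markov's inequality, it remains to integrate $\det(\bSig)^{-m-1/2}$.

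In terms of the eigenvalues $1/\kappa\le\lambda_1\le\dots\le\lambda_{2m}\le C$ of $\bSig$, the Jacobian is at most a constant times $\prod_i\lambda_i^{i-1}$. The integral over $\lambda_i$ is thus $O(\kappa^{m+1/2-i})$ for $i\le m$ and $O(1)$ for $i>m$. The integral over $\mathcal K$ is therefore at most $\kappa^{m^2/2+o(1)}$. Over a fixed subset on which $\lambda_{j+1}$ is bounded away from zero, $j<m$, it is at most
\begin{equation}\label{up}
\kappa^{m^2/2-(m-j)^2/2+o(1)}.
\end{equation}
Restoring $e^{-k\mathrm{KL}}$ and comparing with \eqref{low}, we find an absolute $C_3$ such that $\omega(\|\bPsi-\bPsi_0\|_F>C_3\delta\sqrt m)=o(1)$. Next, consider the compact set
\[
\mathcal C=\{\bPsi\ge0:\ \|\bPsi-\bPsi_0\|_F\le C_3\delta\sqrt m,\ \tr(\bK^\top\bPsi)\ge\delta m/2\}.
\]
On $\mathcal C$ the matrix $\bPsi_{ao}-\bPsi_{ac}\bPsi_{cc}^{-1}\bPsi_{co}$ has Frobenius norm at most $C\delta\sqrt m$, and its $m$ diagonal entries sum to at least $\delta m/2-2C_3^2\delta^2m\ge\delta m/4$. Its rank is therefore at least $cm$. Since $\bPsi\ge0$, the same holds for $\bPsi_{oo}-\bPsi_{oc}\bPsi_{cc}^{-1}\bPsi_{co}$. So the kernel of $\bPsi_{bb}$ has dimension at most $j=m-\lceil cm\rceil$, and by compactness \eqref{up} applies to $\mathcal C$. The constant $c$ does not depend on $c_0$, so \eqref{low} gives $\omega(\mathcal C)=o(1)$ for small $c_0$. Thus, with $\omega$-probability $1-o(1)$,
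\begin{equation}\label{bias}
\|\bPsi-\bPsi_0\|_F\le C_3\delta\sqrt m\quad\text{and}\quad\tr\{\bK^\top(\bPsi_0-\bPsi)\}\ge\delta m/2 .
\end{equation}

\emph{Step 4: the effect on $\bmu$.} Let $\bbf_i=(km)^{-1/2}\bK\bx_i$ for the ordinary studies and $\bbf_i=\mathbf0$ otherwise, and let $F=\bzeta^\top\sum_i\sigma_i\bbf_i$. Since $\sum_i|\bbf_i|^2\to1+\delta^2$, we have $\|F\|_{L^4}\le C$ with probability tending to one. Only the part of $T$ that is linear in $\bzeta$ is correlated with $F$, so
\[
\E_*(\bar TF)=\sum_i\bbf_i^\top(\bb_i-\bH\ba_i).
\]
Put $\bGam=\bPsi_0+\bI$. The matrix $\sqrt k\,\bS_0^{-1/2}$ converges to
\[
\bA_0=\diag\big(\{(\bGam^{-1})_{aa}+\bI\}^{-1/2},\mathbf O,\mathbf O\big).
\]
For the ordinary studies $\ba_i=\bS_0^{-1/2}\bGam^{-1}\bx_i$ and $\bb_i=\bS_0^{-1/2}\{(\bPsi+\bI)^{-1}-\bGam^{-1}\}\bx_i$. The law of large numbers gives $\sum_i\ba_i\bbf_i^\top\to m^{-1/2}\bA_0\bK^\top=\mathbf O$ and, uniformly on $\cG$,
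\[
\E_*(\bar TF)=m^{-1/2}\tr\big\{\bK^\top\bA_0(\bPsi+\bI)^{-1}(\bPsi_0-\bPsi)\big\}+o(1).
\]
Under \eqref{bias}, the matrix $\bK^\top\bA_0(\bPsi+\bI)^{-1}$ differs from $\bK^\top/\sqrt6$ by at most $C\delta m$ in Frobenius norm. The last display is then at least $c\delta\sqrt m-C\delta^2m+o(1)\ge c\varepsilon$, where $c$ now absorbs $c_0$. By \eqref{HW} and \eqref{rho}, $\E_*(\rho F)\ge c\varepsilon-C\varepsilon^2\ge c\varepsilon/2$ for small $\varepsilon$.

Given the signs, $F$ has mean zero. The Cauchy--Schwarz and H\"older inequalities, together with \eqref{HW}, yield
\begin{align*}
c\varepsilon^2\le\big[\E_*\{(\rho-\bar\rho)F\}\big]^2&\le\E_*|\rho/\bar\rho-1|\cdot\|\rho-\bar\rho\|_{L^4}\|\bar\rho\|_{L^4}\|F\|_{L^4}^2\\
&\le C\varepsilon\,\E_*|\rho/\bar\rho-1| .
\end{align*}
The last expectation is twice the distance between $O_\bX$ and the posterior conditioned on $\cG$, averaged over the signs. The inequality holds with probability at least $1/2-o(1)$, and removing the conditioning on $\cG$ costs $C/n=o(1)$ by Lemma \ref{lem2}. Taking $\kappa$ large completes the proof.
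\end{proof}

\end{document}
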